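# The Exact Optimality of Greedy Algorithms in Multi-Armed Bandits with Two Types of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Bayesian $k$-armed bandit in which each arm follows one of two known reward distributions. For Bernoulli rewards with one arm different from the rest, Nouiehed and Ross (2018) conjectured that the greedy algorithm maximizes the probability of at least $r$ wins in $T$ plays, for all $r$ and $T$. The conjecture was known for two arms. We prove it for every $k$, as a case of a more general theorem. The number of good arms may be arbitrary or random, the arms may be independent, and the rewards need not be Bernoulli. If the good distribution stochastically dominates the bad one, greedy maximizes the expectation of every bounded, symmetric, increasing function of the rewards, at every horizon. The proof describes greedy through the level-crossing times of the individual arms, as in the many-armed analysis of Bayati et al. (2020), and applies optional stopping at those times. As consequences, we obtain exactly minimax policies and a closed form for the optimal long-run regret with symmetric Bernoulli rewards.

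**Key words:** greedy algorithms, Feldman's bandit, stochastic order, boundary crossing

## 1. Introduction

We consider a multi-armed bandit whose arms come in two types. Good arms draw rewards from a distribution $F$, and bad arms from a distribution $G$. The decision-maker knows both distributions but not which arms are good, and has $T$ pulls. The model describes screening problems in which a treatment, supplier or advertisement either works or does not. It also supplies the hard instances in the standard minimax lower bounds for bandits.

The greedy algorithm always pulls the arm most likely to be good. Feldman (1962) proved that it maximizes the expected total reward when there are two arms, one of each type. Rodman (1978) extended this to $k$ arms of which one differs from the rest. A decision-maker who must meet a target, however, cares about the whole distribution of the reward. One might expect her to gamble when behind and to hedge when ahead. Nouiehed and Ross (2018) conjectured that she never needs to.

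**Conjecture (Nouiehed and Ross).** *Suppose that one of $k$ Bernoulli arms has win probability $\alpha$ and all others have win probability $\beta$, with an arbitrary prior on the exceptional arm. Then for all $r$ and $T$, the greedy algorithm maximizes the probability of at least $r$ wins in the first $T$ plays.*

Both $\alpha>\beta$ and $\alpha<\beta$ are allowed. Nouiehed and Ross proved the cases $r=1$ and $r=T$, and the case $r=T-1$ with two arms. Chen et al. (2024) settled the two-armed case. To our knowledge, the conjecture has remained open for every $k\ge3$.

In §3 we prove the conjecture and remove its restrictions to Bernoulli rewards and to a single exceptional arm. Theorem 3.3 covers $m$ good arms out of $k$ for every $m$, independent arms with unequal priors, and all exchangeable priors. For $2\le m\le k-2$, we know of no earlier finite-horizon optimality result even for the expected reward.

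Our starting point is an idea that Bayati et al. (2020) use to explain the success of greedy algorithms with many arms. They attach a random walk to each arm and study when, if ever, it crosses a given level. We take the level to be the one set by the competing arms. The crossing times are then stopping times of a single arm's walk, and a forced initial pull of that arm can only postpone them. Optional stopping shows that such a head start helps if the arm is good and hurts if it is bad. A continuous transfer of prior weight between two arms turns this comparison into exact optimality.

In §4 and §5 we derive consequences that need no prior. In an exponential family, one policy is best among all label-symmetric policies on every two-type instance, without knowing the horizon or the number of good arms. The same policy is exactly minimax for the expected number of inferior pulls when the arms are only known to be separated into two groups.

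### 1.1. Related Work

The two-armed problem goes back to Bradt et al. (1956) and Feldman (1962); Berry and Fristedt (1985) survey its variants. Banks and Sundaram (1992) used the Gittins index to show that greedy maximizes expected reward for independent two-type arms under geometric discounting. That argument does not cover a finite horizon, dependent arms or a nonlinear objective.

The closest work is Chen et al. (2024). For two arms and a utility of the total reward, they give a necessary and sufficient condition for the optimality of greedy. Our condition (2.2) is the version of theirs for symmetric utilities.

Greedy algorithms with many arms have been analyzed by Bayati et al. (2020), Jedor et al. (2021), and Overman and Bayati (2026). Zhou et al. (2026) study regularized greedy rules over finite horizons. These papers treat richer families of arms and estimate regret, whereas we prove exact optimality for two types. Bounded regret given information about the means was studied by Lai and Robbins (1984) and Bubeck et al. (2013).

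Several of our tools are classical. Index policies have long been described through per-arm reward sequences and running minima (Mandelbaum 1986, Weber 1992). Feldman's proof already shows that the advantage of one first move over another is monotone in the prior. We differentiate that advantage by the standard envelope argument (Milgrom and Segal 2002). The new steps are Lemma 3.2 and its use along a path of priors that changes only the configurations in which the two compared arms differ.

## 2. Problem Setting and Notation

We write $[k]=\{1,\dots,k\}$, and $F\succeq G$ when $F$ stochastically dominates $G$.

**Time and arms.** In each period $t=1,\dots,T$, the decision-maker pulls an arm $A_t\in[k]$, where $k\ge2$, and observes its reward $Y_t$.

**Rewards.** The distributions $F$ and $G$ on $\mathbb R$ have finite means. Let $f,g:\mathbb R\to[0,1]$ be their densities with respect to $\nu=F+G$. There is an unknown set $S\subseteq[k]$ of good arms. The $n$th pull of arm $i$ yields $X_{i,n}$. Given $S$, these variables are independent, with law $F$ for $i\in S$ and law $G$ otherwise.

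**Prior.** Fix $c_0,\dots,c_k\ge0$. A *state* is a vector $z=(a_i,b_i)_{i\in[k]}\in[0,\infty)^{2k}$. It gives the set $S$ the weight

$$W_z(S)=c_{|S|}\prod_{i\in S}a_i\prod_{i\notin S}b_i. \tag{2.1}$$

**Assumption 2.1.** The prior on $S$ is proportional to $W_z$ for some $c$ and $z$.

The following priors all have this form.

| Prior | $c_n$ | $(a_i,b_i)$ |
|---|---|---|
| One good arm, equal to $i$ with probability $q_i$ | $\mathbf 1(n=1)$ | $(q_i,1)$ |
| One bad arm, equal to $i$ with probability $q_i$ | $\mathbf 1(n=k-1)$ | $(1,q_i)$ |
| A uniformly random set of $m$ good arms | $\mathbf 1(n=m)$ | $(1,1)$ |
| Independent arms, arm $i$ good with probability $q_i$ | $1$ | $(q_i,1-q_i)$ |
| Any exchangeable prior | arbitrary | $(1,1)$ |

The family is closed under Bayes' rule. If arm $i$ yields $y$, the new state $z^{i,y}$ replaces $(a_i,b_i)$ by $(a_if(y),b_ig(y))$.

**Policy.** A policy chooses $A_t$ as a measurable function of the history and of an independent random seed.

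**Goal.** The decision-maker maximizes $\mathbb E[\varphi(Y_1,\dots,Y_T)]$ for a utility $\varphi$ of the following kind.

**Definition 2.2 (Admissible utility).** A Borel function $\varphi:\mathbb R^T\to\mathbb R$ is *admissible* if it is symmetric, satisfies $|\varphi(y)|\le C(1+\sum_t|y_t|)$ for some $C$, and obeys

$$\int\varphi(y_1,\dots,y_{T-1},y)\,(F-G)(dy)\ge0\qquad\text{for all }y_1,\dots,y_{T-1}. \tag{2.2}$$

The total reward is admissible whenever $F$ has the larger mean. If $F\succeq G$, every bounded, symmetric, coordinatewise nondecreasing Borel function is admissible. An example is $\mathbf 1(\sum_ty_t\ge r)$.

We write $u_S(\pi)$ for the expected utility of policy $\pi$ when the good set is $S$.

## 3. A Greedy Algorithm

The posterior probability that arm $i$ is good is proportional to $p_i(z)=\sum_{S\ni i}W_z(S)$. We call a policy *greedy* if, after every history, it pulls an arm that maximizes $p_i$ at the current state. Ties may be broken in any way.

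Fix $i\ne j$. For $R\subseteq[k]\setminus\{i,j\}$, put $C_R=c_{|R|+1}\prod_{l\in R}a_l\prod_{l\notin R\cup\{i,j\}}b_l$. Then

$$W_z(R\cup\{i\})=a_ib_jC_R,\qquad W_z(R\cup\{j\})=a_jb_iC_R,\qquad p_i-p_j=(a_ib_j-a_jb_i)\sum_RC_R. \tag{3.1}$$

Hence the following algorithm is greedy. We use the conventions $a/0=\infty$ for $a>0$ and $0/0=0$.

> **Algorithm 1 (Greedy).** Input: a state $z$. For $t=1,2,\dots$:
> 1. Pull the arm $i$ with the largest ratio $a_i/b_i$, breaking ties toward the smallest label.
> 2. Observe its reward $y$ and set $z\leftarrow z^{i,y}$.

We proceed in three steps. In §3.1 we compare an index policy with a copy that gives one arm a head start. In §3.2 we deduce that greedy is optimal, and in §3.3 we settle the conjecture. The proofs are in Appendix A.

### 3.1. A General Comparison through Crossing Times

An *index policy* $\gamma$ assigns to arm $i$, after $n$ pulls of that arm, an index $I_i(n)\in[-\infty,\infty]$ that is a measurable function of $X_{i,1},\dots,X_{i,n}$. Define the *key* $L_i(n)=(I_i(n),-i)$ and order keys lexicographically, so that different arms never tie. The policy always pulls the arm with the largest current key. Algorithm 1 is an index policy.

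Let $\gamma^j$ be the policy that pulls arm $j$ first and afterwards pulls the arm with the largest current key. We regard both policies as running forever.

Fix $j$, and run the index policy on the other $k-1$ arms alone. Let $B_r$ be the arm of its $r$th pull, $K_r$ the key of that arm just before the pull, and $U_r$ the reward. Both $B_r$ and $K_r$ are functions of $U_1,\dots,U_{r-1}$. Define

$$
\begin{aligned}
\sigma_0&=0,&\qquad \sigma_r&=\inf\{n\ge\sigma_{r-1}:L_j(n)<K_r\},\\
\tau_0&=1,& \tau_r&=\inf\{n\ge\tau_{r-1}:L_j(n)<K_r\},
\end{aligned}\tag{3.2}
$$

with $\inf\emptyset=\infty$.

**Lemma 3.1 (Crossing times).** *Under $\gamma$, the $r$th pull outside arm $j$ takes place if and only if $\sigma_r<\infty$. It is then a pull of arm $B_r$ in period $r+\sigma_r$. The rewards collected before it are $U_1,\dots,U_{r-1},X_{j,1},\dots,X_{j,\sigma_r}$, in some order. The same statements hold for $\gamma^j$ with $\tau_r$ in place of $\sigma_r$. Moreover, $\sigma_r\le\tau_r$ for all $r$.*

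The event $\sigma_r=\infty$ is the counterpart of the never-crossing event of Bayati et al. (2020): arm $j$ stays above its rivals and is kept forever.

Lemma 3.1 orders the numbers of pulls on each sample path. It does not order the rewards, since a bad arm is kept longest exactly when it is paying well. The next lemma, our main technical result, overcomes this difficulty.

**Lemma 3.2 (Head start).** *For every index policy $\gamma$, admissible utility, set $S$ and arm $j$,*

$$u_S(\gamma^j)\ge u_S(\gamma)\quad\text{if }j\in S,\qquad\qquad u_S(\gamma^j)\le u_S(\gamma)\quad\text{if }j\notin S.$$

The proof measures each policy against pulling arm $j$ throughout. The contribution of the $r$th outside pull is, up to a fixed sign, a nonnegative supermartingale stopped at $\sigma_r$ or $\tau_r$.

### 3.2. Optimality for Every Admissible Utility

**Theorem 3.3.** *Let Assumption 2.1 hold. For every horizon $T$ and every admissible utility $\varphi$, every greedy policy maximizes $\mathbb E[\varphi(Y_1,\dots,Y_T)]$ over all policies.*

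To see why, consider two arms $i$ and $j$ with equal ratios. By symmetry, they are equally good first moves. Now multiply $a_i$ by $e^s$ and $a_j$ by $e^{-s}$. Sets that contain both arms or neither keep their weight. Sets that contain $i$ but not $j$ gain weight, and on them Lemma 3.2 favors starting with $i$. Sets that contain $j$ but not $i$ lose weight, and on them the lemma favors starting with $j$. The advantage of $i$ therefore cannot decrease as $s$ grows, however many of the other arms are good.

### 3.3. The Conjecture of Nouiehed and Ross

**Corollary 3.4.** *Let Assumption 2.1 hold and let $F\succeq G$. For every greedy policy $\gamma$, every policy $\pi$, and all $T$ and $r$,*

$$\mathbb P^{\gamma}\Big[\sum_{t=1}^TY_t\ge r\Big]\ \ge\ \mathbb P^{\pi}\Big[\sum_{t=1}^TY_t\ge r\Big].$$

*In particular, the conjecture of Nouiehed and Ross holds for every $k$.*

Theorem 3.3 also applies to every bounded increasing function of the sorted rewards. Thus greedy maximizes the entire vector of order statistics in the multivariate stochastic order.

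The same policy is optimal at all horizons. Summation by parts then shows that it maximizes $\mathbb E\sum_t\delta_tY_t$ for every nonincreasing summable sequence $\delta_t\ge0$, provided only that $F$ has the larger mean. This includes the optimality result of Banks and Sundaram (1992).

## 4. Optimality Without a Prior

Greedy takes a particularly simple form in an exponential family. The proofs for this section are in Appendix B.

**Assumption 4.1.** We have $F\ne G$ and $f(y)/g(y)=e^{\kappa(y-\theta)}$ for some $\kappa>0$ and $\theta\in\mathbb R$.

This implies $F\succeq G$. It holds for Bernoulli distributions with distinct means in $(0,1)$, taking $F$ to have the larger mean. It also holds for Gaussians with a common variance, where $\theta$ is the midpoint of the means.

> **Algorithm 2 (Sum-Greedy).** Input: a threshold $\theta$.
> 1. Relabel the arms uniformly at random and give each arm the score $0$.
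> 2. In each period, pull the arm with the largest score, breaking ties toward the smallest label. If its reward is $y$, add $y-\theta$ to its score.

### 4.1. A Uniformly Best Policy

Call a policy *label-symmetric* if the law of its reward sequence depends on $S$ only through $|S|$. Every policy becomes label-symmetric after a uniformly random relabeling.

**Theorem 4.2.** *Let Assumption 4.1 hold, and fix any horizon, admissible utility and set $S$. Every policy $\pi$ satisfies*

$$\min_{S':\,|S'|=|S|}u_{S'}(\pi)\ \le\ u_S(\textup{Sum-Greedy}).$$

*If $\pi$ is label-symmetric, then $u_S(\pi)\le u_S(\textup{Sum-Greedy})$.*

For example, suppose that the arms are Gaussian with a common variance and means $\theta\pm\Delta/2$. Sum-Greedy uses only $\theta$. Yet its total reward stochastically dominates that of every label-symmetric policy, including one tuned to $\Delta$, the variance, $T$ and $|S|$. By contrast, when the means are unrestricted, not knowing the number of optimal arms is costly (Zhu and Nowak 2020, Ji et al. 2026).

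The Seq-Greedy algorithm of Bayati et al. (2020) keeps an arm while its sample mean is at least a threshold, and otherwise moves to a fresh arm. With threshold $\theta$ and $k\ge T$, it coincides with Sum-Greedy up to the relabeling. Indeed, abandoned arms have negative scores and an arm with score zero is always available. Theorem 3.3 therefore shows that, when $k\ge T$, Seq-Greedy is exactly optimal for every exchangeable two-type prior under Assumption 4.1.

### 4.2. Exact Regret for Bernoulli Rewards

Never-crossing probabilities now give the optimal regret itself. Fix $\Delta\in(0,1)$ and $1\le m<k$. Let $\mathcal B$ be the class of Bernoulli instances $\mu$ in which $m$ arms have mean $(1+\Delta)/2$ and the others have means at most $(1-\Delta)/2$. Write

$$R_T(\pi\mid\mu)=\frac{T(1+\Delta)}2-\mathbb E\sum_{t=1}^TY_t.$$

**Theorem 4.3.** *Let $\rho=(1-\Delta)/(1+\Delta)$ and*

$$R^*=\frac{k-m}{m+1}\left(\frac1{1-\rho}+\frac{\rho^m}{1-\rho^m}\right).$$

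*Sum-Greedy with $\theta=1/2$ has regret at most $R^*$ for every $\mu\in\mathcal B$ and every $T$. Moreover,*

$$\lim_{T\to\infty}\ \inf_\pi\ \sup_{\mu\in\mathcal B}R_T(\pi\mid\mu)=R^*.$$

For one good arm, $R^*=(k-1)/(2\Delta)$. This is the exact minimax value for a symmetric Bernoulli case of the problem of Bubeck et al. (2013), in which the best mean and a lower bound on the gaps are known.

## 5. Generalizations

In §5.1 we allow arms of the same type to have different, unknown distributions. In §5.2 we show that four other relaxations fail.

### 5.1. Separated Arms

Fix $1\le m<k$. Let $\mathcal C$ be the class of instances with reward distributions $H_1,\dots,H_k$ for which some set $S$ of size $m$ satisfies

$$H_i\succeq F\quad(i\in S),\qquad\qquad G\succeq H_i\quad(i\notin S).$$

Let $N_{\rm bad}(T)$ count the pulls outside $S$ in the first $T$ periods.

**Theorem 5.1.** *Let Assumption 4.1 hold. For every $k$, $m$ and $T$, Sum-Greedy minimizes $\sup_{\mathcal C}\mathbb E[N_{\rm bad}(T)]$ over all policies.*

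The proof is in Appendix C.

### 5.2. Limits of the Result

**Three types.** Take two independent arms, each paying a constant that is uniform on $\{0,2,3\}$, and let $T=4$. If the first reward is $2$, the policy that maximizes the posterior mean stays with that arm and earns $6$ more. Trying the other arm and then keeping the better one earns $19/3$ in expectation.

**General priors.** Let $k=3$ and $T=2$, with good arms always paying $1$ and bad arms always paying $0$. Give probability $0.3$ to each of $\{1,2\}$ and $\{1,3\}$, and $0.2$ to each of $\{2\}$ and $\{3\}$. Greedy starts with arm 1 and earns $1.4$ in expectation. Starting with arm 2 earns $1.5$.

**Asymmetric utilities.** Let exactly one of two arms be good, with prior $(2/3,1/3)$. Let $F$ be Bernoulli$(1/2)$, let $G$ be the point mass at $0$, and take $\varphi(y_1,y_2)=y_2$. Greedy's second pull is good with probability $2/3$. Starting with arm 2 raises this to $5/6$.

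**The distribution of bad pulls.** Greedy does not minimize $N_{\rm bad}(T)$ stochastically. Take $k=T=2$, one good arm, a uniform prior, and Bernoulli means in $(0,1)$. Alternating between the arms never makes two bad pulls, while greedy does so with positive probability.

## 6. Conclusion

We proved that greedy is exactly optimal for two-type bandits with priors of the form (2.1), at every horizon and for every admissible utility. This settles the conjecture of Nouiehed and Ross and extends the theorems of Feldman and Rodman to any number of good arms. Our argument does not cover objectives that depend on the order of the rewards, such as the probability of ruin, or models in which several arms are pulled at once. We leave these questions open.

## Appendix A. Proofs of §3

### A.1. Proof of Lemma 3.1

Whenever $\gamma$ or $\gamma^j$ pulls an arm other than $j$, that arm has the largest key in $[k]\setminus\{j\}$. Pulls of $j$ do not change those keys. By induction, the outside pulls of either policy follow the sequence $(B_r,U_r)_{r\ge1}$ for as long as they occur.

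Suppose that $r-1$ outside pulls and $n$ pulls of $j$ have been made. The largest outside key is then $K_r$. Apart from the forced first move of $\gamma^j$, the next pull goes outside $j$ exactly when $L_j(n)<K_r$. The number of pulls of $j$ before the $r$th outside pull therefore obeys (3.2), starting from $0$ for $\gamma$ and from $1$ for $\gamma^j$. This gives the stated period and list of rewards.

Finally, $\inf\{n\ge n_0:L_j(n)<K_r\}$ is nondecreasing in $n_0$. Since $\sigma_0\le\tau_0$, induction gives $\sigma_r\le\tau_r$. ∎

### A.2. Proof of Lemma 3.2

Fix $S$ and $j$; all expectations are taken given $S$. Let $H\in\{F,G\}$ be the law of arm $j$, and write $Z_n=X_{j,n}$. Set $\eta=1$ if $j\notin S$ and $\eta=-1$ if $j\in S$. The growth bound on $\varphi$ and the finite means justify every use of Fubini's theorem below.

**Step 1: The effect of changing one reward.** For a list $\mathbf y=(y_1,\dots,y_t)$ with $0\le t\le T$, define

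$$\psi(\mathbf y)=\int\varphi(\mathbf y,x_1,\dots,x_{T-t})\,H(dx_1)\cdots H(dx_{T-t}).$$

For lists of length at most $T-1$, define

$$d(\mathbf y)=\int\psi(\mathbf y,y)\,(F-G)(dy).$$

Set $d(\mathbf y)=0$ for longer lists. Both $\psi$ and $d$ are symmetric in the entries of the list. Integrating (2.2) and using the symmetry of $\varphi$ shows that $d\ge0$.

We claim that, for every list,

$$\int d(\mathbf y,x)\,H(dx)\le d(\mathbf y). \tag{A.1}$$

If $\mathbf y$ has length at least $T-1$, the left side is zero. Otherwise, symmetry gives

$$\int d(\mathbf y,x)\,H(dx)=\iint\psi(\mathbf y,y,x)\,H(dx)\,(F-G)(dy)=\int\psi(\mathbf y,y)\,(F-G)(dy)=d(\mathbf y).$$

**Step 2: A formula for the utility.** Under any policy, condition on the history before period $t$ and on $A_t$. The increment $\psi(Y_1,\dots,Y_t)-\psi(Y_1,\dots,Y_{t-1})$ has mean zero if $A_t$ has the same type as $j$. Otherwise its mean is $\eta\,d(Y_1,\dots,Y_{t-1})$. Summing over $t$ gives

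$$u_S(\pi)=\psi(\emptyset)+\eta\sum_{t=1}^T\mathbb E\big[\mathbf 1(A_t\text{ and }j\text{ differ in type})\,d(Y_1,\dots,Y_{t-1})\big]. \tag{A.2}$$

Only pulls outside $j$ contribute to this sum. For $1\le r\le T$ and $n\ge0$, put

$$M^r_n=\mathbf 1(B_r\text{ and }j\text{ differ in type})\;d(U_1,\dots,U_{r-1},Z_1,\dots,Z_n),$$

and set $M^r_\infty=0$. Note that $M^r_n=0$ when $r+n>T$, so pulls after the horizon contribute nothing. By Lemma 3.1 and the symmetry of $d$, equation (A.2) becomes

$$u_S(\gamma)=\psi(\emptyset)+\eta\sum_{r=1}^T\mathbb E[M^r_{\sigma_r}],\qquad u_S(\gamma^j)=\psi(\emptyset)+\eta\sum_{r=1}^T\mathbb E[M^r_{\tau_r}]. \tag{A.3}$$

**Step 3: Optional stopping.** Fix $r$, and let $\mathcal G_n$ be generated by $U_1,\dots,U_{r-1},Z_1,\dots,Z_n$. The sequence $U$ is built from the arms other than $j$, so it is independent of $Z$. Hence $Z_{n+1}$ has law $H$ and is independent of $\mathcal G_n$. Since $B_r$ is $\mathcal G_0$-measurable, (A.1) shows that $(M^r_n)_{n\ge0}$ is a supermartingale for $(\mathcal G_n)$.

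The levels $K_1,\dots,K_r$ are $\mathcal G_0$-measurable, and $L_j(n)$ is $\mathcal G_n$-measurable. By (3.2), $\sigma_r$ and $\tau_r$ are therefore stopping times. They satisfy $\sigma_r\le\tau_r$. Truncating them at $T$ does not change the stopped values, because $M^r_n=0$ for $n\ge T$. Optional stopping for bounded times yields

$$\mathbb E[M^r_{\tau_r}]\le\mathbb E[M^r_{\sigma_r}].$$

Substituting in (A.3) gives $\eta\,\big(u_S(\gamma)-u_S(\gamma^j)\big)\ge0$, which is the claim. ∎

### A.3. Proof of Theorem 3.3

Fix $c$ and define

$$J_T(z,\varphi,\pi)=\sum_SW_z(S)\,u_S(\pi).$$

When $W_z\not\equiv0$, this is a positive multiple of the Bayesian expected utility. We prove by induction on $T$ that, for every state $z$ and every admissible $\varphi$, every policy that is greedy from $z$ maximizes $J_T$. Conditioning on the seed reduces the claim to deterministic policies. For $T=0$ we take $\varphi$ to be a constant, and there is nothing to prove.

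**Step 1: Reduction to the first pull.** Let $\pi$ begin with arm $i$, and let $\pi^y$ be its continuation after the reward $y$. The weight $W_z(S)$ times the density of arm $i$ at $y$ equals $W_{z^{i,y}}(S)$. Therefore

$$J_T(z,\varphi,\pi)=\int J_{T-1}\big(z^{i,y},\varphi(y,\cdot),\pi^y\big)\,\nu(dy).$$

Each $\varphi(y,\cdot)$ is admissible for horizon $T-1$. By the induction hypothesis, any greedy continuation maximizes the integrand for every $y$. Thus

$$Q_i(z):=\sup\{J_T(z,\varphi,\pi):\pi\text{ begins with arm }i\}$$

is attained by every policy that pulls $i$ and is greedy afterwards. In particular, it is attained by $\gamma_z^i$, where $\gamma_z$ is Algorithm 1 started from $z$. It remains to prove that

$$p_i(z)\ge p_j(z)\quad\Longrightarrow\quad Q_i(z)\ge Q_j(z). \tag{A.4}$$

**Step 2: Continuity and ties.** For every $S$ and $\pi$, we have $|u_S(\pi)|\le C':=C(1+T\int|y|\,d\nu)$. For a fixed policy, $u_S(\pi)$ does not depend on $z$. It follows that

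$$|Q_i(z)-Q_i(z')|\le C'\sum_S|W_z(S)-W_{z'}(S)|. \tag{A.5}$$

Suppose that $p_i(z)=p_j(z)$. By (3.1), either $a_ib_j=a_jb_i$ or all $C_R$ vanish. In both cases, $W_z$ is invariant under exchanging the labels $i$ and $j$. Applying this exchange to policies gives $Q_i(z)=Q_j(z)$.

Now suppose that $p_i(z)>p_j(z)$, so that $a_ib_j>a_jb_i$. This strict inequality persists when a small $\varepsilon>0$ is added to each of $a_i,b_i,a_j,b_j$. By (A.5), it suffices to prove $Q_i(z)\ge Q_j(z)$ when these four numbers are positive and $a_ib_j>a_jb_i$.

**Step 3: Moving weight between the two arms.** Let

$$s_0=\frac12\log\frac{a_jb_i}{a_ib_j}<0.$$

For $s\in[s_0,0]$, obtain $z(s)$ from $z$ by replacing $a_i$ with $a_ie^s$ and $a_j$ with $a_je^{-s}$. Then

$$\frac{d}{ds}W_{z(s)}(S)=\chi(S)\,W_{z(s)}(S),\qquad\text{where }\chi(S)=\mathbf 1(i\in S)-\mathbf 1(j\in S).$$

Put $D(s)=Q_i(z(s))-Q_j(z(s))$. The two arms are tied at $s_0$, so $D(s_0)=0$ by Step 2. By (A.5), both terms of $D$ are Lipschitz on $[s_0,0]$.

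Let $s$ be an interior point at which both terms are differentiable, and write $\gamma=\gamma_{z(s)}$. For $l\in\{i,j\}$, hold the policy $\gamma^l$ fixed and consider

$$s'\longmapsto Q_l(z(s'))-\sum_SW_{z(s')}(S)\,u_S(\gamma^l).$$

This function is nonnegative, and it vanishes at $s'=s$ by Step 1. Its derivative at $s$ is therefore zero. Subtracting the resulting identities for $l=i$ and $l=j$ gives

$$D'(s)=\sum_S\chi(S)\,W_{z(s)}(S)\,\big[u_S(\gamma^i)-u_S(\gamma^j)\big].$$

By Lemma 3.2, every term is nonnegative:

- If $\chi(S)=1$, then $i$ is good and $j$ is bad, so $u_S(\gamma^i)\ge u_S(\gamma)\ge u_S(\gamma^j)$.
- If $\chi(S)=-1$, then $j$ is good and $i$ is bad, so $u_S(\gamma^j)\ge u_S(\gamma)\ge u_S(\gamma^i)$.

Thus $D'\ge0$ almost everywhere. Since $D$ is Lipschitz, $D(0)\ge D(s_0)=0$. This proves (A.4) and completes the induction. ∎

### A.4. Proof of Corollary 3.4

Apply Theorem 3.3 to $\varphi(y)=\mathbf 1(\sum_ty_t\ge r)$. For the conjecture, let $F$ and $G$ be Bernoulli with means $\max(\alpha,\beta)$ and $\min(\alpha,\beta)$. The prior is the first row of the table in §2 if $\alpha>\beta$, and the second row if $\alpha<\beta$. If $\alpha=\beta$, all policies have the same reward distribution. ∎

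## Appendix B. Proofs of §4

### B.1. Proof of Theorem 4.2

Let $m=|S|$, and take the uniform prior on sets of size $m$, with $a_i=b_i=1$. Under Assumption 4.1, the ratio $a_i/b_i$ is always the exponential of $\kappa$ times the score of arm $i$. Hence Sum-Greedy is greedy for this prior. It is also label-symmetric, so Theorem 3.3 gives

$$\binom km^{-1}\sum_{|S'|=m}u_{S'}(\pi)\le u_S(\text{Sum-Greedy}).$$

The left side is at least the minimum over $S'$. It equals $u_S(\pi)$ when $\pi$ is label-symmetric. ∎

### B.2. Proof of Theorem 4.3

With $\theta=1/2$, twice the score of an arm is its number of wins minus its number of losses. Define a *turn* to be a run of pulls of one arm that lasts until this difference first falls one below its value at the start of the run. By the tie-breaking rule, Sum-Greedy gives turns to the arms cyclically in label order, until some turn never ends.

By the gambler's ruin formula, a good arm's turn ends with probability $\rho$. A turn of a bad arm with mean $\mu_i$ has expected length $1/(1-2\mu_i)$. Its expected regret is therefore

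$$\frac{(1+\Delta)/2-\mu_i}{1-2\mu_i}=\frac12+\frac{\Delta}{2(1-2\mu_i)}\le1,$$

with equality when $\mu_i=(1-\Delta)/2$.

Let $V$ be the number of good turns that end. Then $\mathbb P[V\ge n]=\rho^n$, and $V$ is independent of the random ordering. Write $V=qm+h$ with $0\le h<m$. A given bad arm receives $q$ turns, plus one more if it precedes the $(h+1)$st good arm in the ordering. Given $V$, the latter event has probability $(h+1)/(m+1)$. The arm's expected number of turns is thus

$$\mathbb E\Big[q+\frac{h+1}{m+1}\Big]=\frac{\mathbb E[V+1]+\mathbb E[q]}{m+1}=\frac1{m+1}\left(\frac1{1-\rho}+\frac{\rho^m}{1-\rho^m}\right).$$

The number of turns is determined by the ordering and the good arms' rewards, so it is independent of the bad arms' rewards. Summing over the $k-m$ bad arms bounds the infinite-horizon regret by $R^*$, with equality when all bad means are $(1-\Delta)/2$. Regret is nondecreasing in $T$, which proves the upper bound.

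The instances with equality satisfy Assumption 4.1 with $\theta=1/2$. By Theorem 4.2, applied to the total reward, every policy has worst-case regret at horizon $T$ at least that of Sum-Greedy on these instances. By monotone convergence, the latter tends to $R^*$. ∎

## Appendix C. Proof of Theorem 5.1

On a two-type instance, $\mathbb E[N_{\rm bad}(T)]$ is a decreasing affine function of the expected total reward. By Theorem 4.2, Sum-Greedy is therefore minimax over the two-type instances in $\mathcal C$. It remains to show that these are its worst instances in $\mathcal C$.

Condition on the relabeling, so that Sum-Greedy is an index policy. Let $\underline L_i(n)=\min_{0\le n'\le n}L_i(n')$. Suppose that, by time $T$, arm $i$ has been pulled more than $n$ times and another arm $l$ at most $n'$ times. Each of the keys $L_i(0),\dots,L_i(n)$ has then exceeded one of the keys $L_l(0),\dots,L_l(n')$. Hence

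$$\underline L_i(n)>\underline L_l(n'). \tag{C.1}$$

Take an instance in $\mathcal C$ and mark its quantities with a tilde. Couple it with the two-type instance that has the same set $S$, so that $\tilde X_{i,n}\ge X_{i,n}$ for good arms and $\tilde X_{i,n}\le X_{i,n}$ for bad arms. The keys and their running minima inherit these inequalities.

Let $N_i$ and $\tilde N_i$ be the pull counts at time $T$, and suppose that $\tilde N_{\rm bad}(T)>N_{\rm bad}(T)$. Then some bad arm $i$ has $\tilde N_i>N_i$, and some good arm $l$ has $\tilde N_l<N_l$. Applying (C.1) once in each instance gives

$$\underline L_i(N_i)\ \ge\ \underline{\tilde L}_i(N_i)\ >\ \underline{\tilde L}_l(\tilde N_l)\ \ge\ \underline L_l(\tilde N_l)\ >\ \underline L_i(N_i),$$

a contradiction. Thus $\tilde N_{\rm bad}(T)\le N_{\rm bad}(T)$ on every sample path, and the theorem follows. ∎
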